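\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{fulltheorem}{Theorem 1$'$}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\EO}{\Delta_{\mathrm{EO}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\fair}{\mathrm{fair}}
\newcommand{\saf}{\mathrm{saf}}
\newcommand{\syn}{\mathrm{syn}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\esCV}{\epsilon_{\mathrm{syn,CV}}}
\newcommand{\esfb}{\epsilon_{\mathrm{syn,fb}}}
\newcommand{\ecv}{e_{\mathrm{cv}}}

\title{Adaptive Synthetic Augmentation for Fairness:\\
A Short Proof of the Allocation Guarantee}
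\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic observations can reduce a classifier's Equal Opportunity gap, but one must
decide how many to add to each group--label cell. Ma, Zhang and Zhang proposed a
cross-validated search for this purpose, ACASA, and proved that it stops near the fairest
allocation that meets an accuracy constraint. We give a short proof of their theorem,
under a subset of their assumptions and with an explicit bound no larger than theirs.
The statistical part treats the real and synthetic observations as a single martingale.
The optimization part integrates one derivative along the segment from the optimum to
the selected allocation. No projected gradient, contraction or auxiliary optimization
problem is needed. The same approach proves their convergence theorem for full balancing
in a few lines and removes its logarithmic factor in the sample size, without sample
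splitting.
\end{abstract}

\section{Introduction}\label{sec:intro}

Equal Opportunity asks that a classifier have the same true positive rate in each
sensitive group \citep{hardt}. When some groups or labels are scarce, a common
intervention is to add synthetic observations, for example by SMOTE \citep{chawla}.
A growing statistical literature studies such augmentation. \citet{nakada} and
\citet{ahmad} bound the excess risk of synthetic oversampling, \citet{lyu} correct the
bias of the generator, and \citet{mlz} study score-based criteria. \citet{xia} compare the
augmented sample with a balanced one by a coupling, while \citet{qi} avoid sample
splitting by bounding the real and synthetic blocks separately.

\citet{mzz}, hereafter MZZ, developed a theory of augmentation for Equal Opportunity.
They analyze full balancing, which gives all four group--label cells the same size, and
then introduce Accuracy-Constrained Adaptive Synthetic Augmentation (ACASA), which learns
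the amount added to each cell. Their theory culminates in a finite-sample guarantee for
ACASA, stated as their Theorem~7 and, with explicit constants, as Theorem~7$'$. This is
the result we take as their main theorem. Its proof is by far the longest in their paper,
and we know of no other. Here we give a simpler one.

\subsection{Our Contributions}

The theorem has a statistical part, which shows that cross-validation is accurate, and a
deterministic part, which locates the point where the search stops. We simplify both.

For the deterministic part, MZZ construct a projected-gradient point and bound its
displacement by a descent inequality. They introduce a second optimum over a relaxed
feasible set, show that it is a fixed point of the projected-gradient map, prove that this
map contracts, and finally compare the two optima. We replace this whole chain by one
integral on a line segment. For the statistical part, MZZ introduce a population minimizer
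for each fold and compare it with both the trained parameter and the target, using two
curvature conditions and separate concentration arguments for real and synthetic data.
We evaluate the empirical gradient directly at the target. One concentration lemma then
covers the real, synthetic and validation observations. Two hypotheses disappear as a
result: the upper Hessian bound on the Equal Opportunity gap and the pairwise curvature of
the population risks.

We also revisit the two principal guarantees for full balancing. For the convergence
theorem, direct evaluation at the target eliminates the covering argument and the factor
$\sqrt{\log n_P}$, where $n_P$ is the sample size. For the fairness-improvement theorem the
gain is modest: we keep the band argument of MZZ and replace their three balancing steps
by one identity.

The tools are classical. The concentration lemma is the martingale inequality of
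\citet{hoeffding} and \citet{azuma}. Testing a local search on the segment to the minimizer
is a standard device in convex optimization; see \citet[Appendix~A]{carmon}. From the proof
of MZZ we retain the parameter net, the margin and validation estimates, and the inward
step followed by rounding to the grid. That step is an error bound of the type studied by
\citet{robinson}, and the margin arguments are of the kind used by \citet{tsybakov}.
No result of MZZ is assumed.

\subsection{Organization}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:acasa} states the allocation
guarantee, Section~\ref{sec:fb} treats full balancing, and Section~\ref{sec:disc} discusses
the scope of the results. Appendices~\ref{app:full}, \ref{app:ass} and~\ref{app:proofs}
contain the explicit bound, the assumptions and the proofs.

\section{Problem Setup}\label{sec:setup}

\paragraph{Data and classifiers.}
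An observation $Z=(X,Y,S)\sim P$ has features $X$, label $Y\in\{0,1\}$ and group
$S\in\{A,B\}$. A score $f_\theta$, $\theta\in\Theta\subseteq\mathbb R^d$, defines the
classifier $h_\theta=\mathbf 1\{f_\theta\ge1/2\}$ and is fitted with a loss
$\ell(\theta;Z)$. We write $Q\psi:=\int\psi\,dQ$ and $\|\cdot\|$ for the Euclidean norm.
Let $\theta_Q^*$ minimize $Q\ell(\theta)$. For a training sample with empirical measure
$\widehat Q$, let $\widehat\theta$ minimize $\widehat Q\ell(\theta)$.

\paragraph{Cells and evaluation criteria.}
The cells $c\in\{A+,A-,B+,B-\}$ have probabilities $p_c>0$ and conditional laws $P_c$.
The Equal Opportunity gap and the prediction error are
\[
\EO(h):=|P_{A+}h-P_{B+}h|,\qquad \Err_Q(h):=Q(h(X)\ne Y).
\]
An i.i.d.\ real sample of size $n_P$ has cell counts $n_c$, with maximum $n_{\max}$.

\paragraph{Synthetic augmentation.}
Generators are fitted on the real training observations, possibly with independent
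auxiliary randomness. The one for cell $c$ has a law $P_{\syn,c}$ on that cell, with
$\TV(P_{\syn,c},P_c)\le\epsilon_c$. Given the training observations and the fitting
randomness, the synthetic observations are independent draws from these laws. As in MZZ,
all conditions on fitted generators hold for every realization, with constants that do not
depend on it. Throughout, $\delta\in(0,1)$.

\section{Accuracy-Constrained Adaptive Augmentation}\label{sec:acasa}

\subsection{Formulation and Algorithm}

An allocation $\lambda$ in a bounded set $\Lambda\subset\mathbb R_+^4$ adds
$\lfloor\lambda_cn_{\max}\rfloor$ synthetic observations to cell $c$. With
$r:=n_{\max}/n_P$, its population counterpart is
\[
\overline P_\lambda:=\sum_c(\bar u_cP_c+\bar w_cP_{\syn,c}),\qquad
(\bar u_c,\bar w_c):=\frac{(p_c,\ r\lambda_c)}{1+r\sum_{c'}\lambda_{c'}}.
\]
Write $\theta^*_\lambda:=\theta^*_{\overline P_\lambda}$ and
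$h^*_\lambda:=h_{\theta^*_\lambda}$. The objective and the constraint function are
\[
F(\lambda):=\EO(h^*_\lambda),\qquad
g(\lambda):=\Err_P(h^*_\lambda)-\Err_P(h^*_0)-\xi_\acc,
\]
where $\xi_\acc\ge0$ is the tolerated loss of accuracy. Let
$\Lambda(s):=\{\lambda\in\Lambda:g(\lambda)\le s\}$. The target $\lambda^*$ minimizes $F$
over $\Lambda(0)$. These objects depend on the fitted generators.

ACASA uses a finite grid $\Lambda_\omega\subset\Lambda$ and a stratified $K$-fold partition
chosen without looking at the features. The training portion of fold $k$ has cell counts
$n_c^{(-k)}$, and generators $P^{(-k)}_{\syn,c}$ with errors $\epsilon_c^{(-k)}$ are fitted
on this portion alone. For each $\lambda$, one classifier is trained after adding
$m_c^{(-k)}(\lambda):=\lfloor\lambda_c\max_{c'}n_{c'}^{(-k)}\rfloor$ synthetic observations
to cell $c$. Its gap and error are computed on the real validation portion. Their averages
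over the folds are $\widehat F(\lambda)$ and $\widehat\Err(\lambda)$, and $\lambda$ is
\emph{CV feasible} if
\[
\widehat g(\lambda):=\widehat\Err(\lambda)-\widehat\Err(0)-\xi_\acc\le0 .
\]
Starting at $0$, the search accepts moves to CV feasible grid points that lower
$\widehat F$ by more than $\xi_\fair\ge0$. It tries coordinate moves first, then all grid
points within a safeguard radius $\rho_\saf$, and stops when both fail. Evaluations are
stored and the grid is finite, so the search terminates. All we use about its output
$\widehat\lambda\in\Lambda_\omega$ is that it is CV feasible and
\begin{equation}\label{eq:stop}
\widehat F(\widehat\lambda)\le\widehat F(\lambda)+\xi_\fair
\quad\text{for all CV feasible $\lambda\in\Lambda_\omega$ with }
\|\lambda-\widehat\lambda\|\le\rho_\saf .
\end{equation}

\subsection{Guarantee for the Selected Allocation}

Let $\omega$ be the mesh of the grid, and let $\epsilon_\fair$ and $\epsilon_\acc$ be the
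cross-validation error bounds at level $\delta$ defined in Appendix~\ref{app:full}.

\begin{theorem}[Allocation error; MZZ, Theorem 7]\label{thm:main}
Let Assumption~\ref{ass:search} (Appendix~\ref{app:ass}) hold. Fix the cells of the real
observations and the fold partition, and assume the size conditions
\eqref{eq:conditions}. With conditional probability at least $1-\delta$,
\[
\|\widehat\lambda-\lambda^*\|\le
C_\lambda\sqrt{\xi_\fair+\epsilon_\fair+\epsilon_\acc+\omega},
\]
for a constant $C_\lambda$ determined by those in Assumption~\ref{ass:search}.
\end{theorem}

The proof has three steps. First, $\widehat F$ and $\widehat g$ are close to $F$ and $g$ on
the grid. Second, by \eqref{eq:stop}, no short move from $\widehat\lambda$ inside the convex
set $\Lambda(\epsilon_\acc)$ lowers $F$ by much. Third, if $\widehat\lambda$ were far from
$\lambda^*$, a short move straight towards $\lambda^*$ would do so. Theorem~1$'$ in
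Appendix~\ref{app:full} gives the explicit bound.

\section{Convergence and Fairness of Full Balancing}\label{sec:fb}

Full balancing adds $n_{\max}-n_c$ synthetic observations to cell $c$. Let $\widehat h_\fb$
be the classifier trained on the result. With $p^*:=\max_cp_c$ and $v_c:=p_c/(4p^*)$, define
\begin{align*}
\widetilde P_\fb&:=\tfrac14\sum_cP_c,&
\overline P_\fb&:=\sum_c\bigl\{v_cP_c+(\tfrac14-v_c)P_{\syn,c}\bigr\},\\
\esfb&:=\sum_c(\tfrac14-v_c)\epsilon_c,&
\epsilon_{\rm mix}&:=\sum_c\Bigl|\frac{n_c}{4n_{\max}}-v_c\Bigr|\epsilon_c .
\end{align*}
The oracle target is $\theta^*_\bal:=\theta^*_{\widetilde P_\fb}$, with classifier
$h^*_\bal$.

\begin{theorem}[Full-balance convergence]\label{thm:conv}
Under Assumption~\ref{ass:conv} (Appendix~\ref{app:ass}), the bound
\[
|\EO(\widehat h_\fb)-\EO(h^*_\bal)|\le
\frac{(C_A^*+C_B^*)L\sqrt d\,B}{\mu}
\left(\sqrt{\frac{\log(2d/\delta)}{2n_P}}+\epsilon_{\rm mix}+\esfb\right)
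\]
holds with probability at least $1-\delta$.
\end{theorem}

This implies Theorem~5 of MZZ, whose sampling term has order $\sqrt{\log n_P/n_P}$. They
remove the logarithm by sample splitting (their Appendix~C.3). Theorem~\ref{thm:conv} shows
that splitting is unnecessary: the point $\theta^*_\bal$ is deterministic, so concentration
at that one point suffices.

For the next result, let $\eta_Q(x):=Q(Y=1\mid X=x)$ and
$h_Q^\eta:=\mathbf 1\{\eta_Q\ge1/2\}$. Put $\rho_s:=p_{s+}/p_{s-}$,
$\mathrm{OR}:=\rho_A/\rho_B$, $\bar\omega_s:=P(S=s\mid Y=1)$ and
$\alpha_1:=P(S=A\mid Y=0)$.

\begin{theorem}[Fairness improvement; MZZ, Theorem 3]\label{thm:fair}
Under Assumption~\ref{ass:fair} (Appendix~\ref{app:ass}),
\[
\EO(h^\eta_P)-\EO(h^\eta_{\overline P_\fb})\ge
\frac{\kappa c_\Psi}{\bar\omega_A\bar\omega_B}\,h_\fb-8\sqrt{C_\fb\,\esfb},
\]
where $h_\fb:=\log\{1+(\mathrm{OR}-1)(\bar\omega_B+\kappa)\}
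+c'(\alpha_1-\frac12)-\log\rho_A$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} applies to any search whose output is CV feasible and
satisfies \eqref{eq:stop}. Its one covering argument serves only to match the explicit
constants of MZZ, and Proposition~\ref{prop:nonet} removes it at the cost of a factor three.
We keep their strong convexity assumption on $F$, which is restrictive, as they explain in
their Appendix~C.2. We do not revisit their lower bounds (Theorems~1, 2 and~6), their
Proposition~1, or the explicit finite-sample forms 3$'$--5$'$ of their full-balance results.

\appendix

\section{Full Statement of the Main Result}\label{app:full}

\paragraph{Fold notation.}
Let $N_\omega:=|\Lambda_\omega|$ and $n_{\rm cell,tr}:=\min_{k,c}n_c^{(-k)}$. Let
$n_{\rm val}$ be the smallest size of a validation portion, and $n^{\rm val}_{s+}$ the
smallest validation count of cell $s+$. The cell proportions of the $k$th validation
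portion are $\widehat p^{(k)}_c$. For a pair $(k,\lambda)$, let $u_c$ and $w_c$ be
$n_c^{(-k)}$ and $m_c^{(-k)}(\lambda)$ divided by the size of the augmented training sample.

\paragraph{Error terms.}
With the constants of Assumption~\ref{ass:search}, set
\begin{align*}
\esCV&:=\sup_{k,\,\lambda\in\Lambda}\sum_c\Bigl\{\tfrac12|u_c-\bar u_c|
+\tfrac12|w_c-\bar w_c|+w_c(\epsilon_c+\epsilon_c^{(-k)})\Bigr\},\\
\epsilon_{\rm strat}&:=\tfrac12\max_k\sum_c|\widehat p_c^{(k)}-p_c|,\\
E_{\rm tr}&:=\sqrt{\frac{dB^2\log\{32dKN_\omega(3n_{\rm cell,tr})^d/\delta\}}
{2n_{\rm cell,tr}}}+\frac{2\sqrt d\,L_\nabla D_\Theta}{n_{\rm cell,tr}},\\
\ecv&:=\frac L\mu\bigl(E_{\rm tr}+\sqrt d\,B\,\esCV\bigr),\\
\epsilon_\fair&:=\sum_{s\in\{A,B\}}\left\{
\sqrt{\frac{\log(16KN_\omega/\delta)}{2n^{\rm val}_{s+}}}+C_s\ecv\right\},\\
\epsilon_\acc&:=2\left\{\sqrt{\frac{\log(8KN_\omega/\delta)}{2n_{\rm val}}}
+\epsilon_{\rm strat}+C_P\ecv\right\}.
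\end{align*}

\paragraph{Grid terms and size conditions.}
Let $D_\omega:=G_\acc\omega+H_\acc\omega^2/2$ and
$R_\omega:=\omega+2(2\epsilon_\acc+D_\omega)/m_\acc$. We require
\begin{equation}\label{eq:conditions}
\epsilon_\acc+D_\omega\le\epsilon_0,\quad
2\epsilon_\acc+D_\omega\le\frac{m_\acc^2}{2H_\acc},\quad
R_\omega\le\rho_\acc,\quad
\rho_\saf\ge\frac{G_\aug}{H_\aug}+R_\omega .
\end{equation}

\begin{fulltheorem}
In the setting of Theorem~\ref{thm:main}, let
$\tau:=\xi_\fair+2\epsilon_\fair+G_\aug R_\omega$. With conditional probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\|\widehat\lambda-\lambda^*\|\le\frac{\sqrt{2H_\aug\tau}}{\mu_\aug}
+\sqrt{\frac{2G_\aug\epsilon_\acc}{\mu_\aug m_\acc}}.
\end{equation}
The same holds if $E_{\rm tr}$ is replaced throughout by any larger number.
\end{fulltheorem}

\begin{remark}[Comparison with Theorem 7$'$ of MZZ]
The error terms and the conditions \eqref{eq:conditions} are those of MZZ, except that their
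$E_{\rm tr}$ has a third nonnegative summand, which the last sentence of the theorem allows.
Their bound is \eqref{eq:main} with $\tau+H_\aug R_\omega^2/2$ in place of $\tau$ and with
the second term multiplied by $\sqrt2$. Theorem~1$'$ therefore contains their theorem.
\end{remark}

The following variant is not needed for Theorem~1$'$.

\begin{proposition}[A bound without covering]\label{prop:nonet}
If Condition~3 of Assumption~\ref{ass:search} is dropped, \eqref{eq:main} remains valid
with $\ecv$ redefined throughout as
\[
\ecv:=\frac{3L\sqrt d\,B}{\mu}
\left(\sqrt{\frac{\log(8dKN_\omega/\delta)}{2n_{\rm cell,tr}}}+\esCV\right).
\]
\end{proposition}

\section{Detailed Assumptions}\label{app:ass}

We say that a function $f$ has \emph{margin constant $C$ under $Q$} if
$Q(|f-\frac12|\le t)\le Ct$ for all $t>0$. Bounds on $\nabla\ell$ are understood almost
surely under every real and fitted cell law. Assumptions~\ref{ass:search}, \ref{ass:conv}
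and~\ref{ass:fair} are implied by Assumptions~7, 5 and~3 of MZZ, respectively.

\subsection{Assumption for Theorem~\ref{thm:main}}

\begin{assumption}\label{ass:search}\leavevmode
\begin{enumerate}
\item \textbf{Loss and score.} The loss is differentiable,
$\sup_\theta\|\nabla\ell(\theta)\|_\infty\le B/2$, and
$\sup_x|f_\theta(x)-f_{\theta'}(x)|\le L\|\theta-\theta'\|$. For some $\mu>0$, each
augmented training sample almost surely satisfies
\[
\langle\widehat Q\nabla\ell(\theta),\,\theta-\widehat\theta\rangle
\ge\mu\|\theta-\widehat\theta\|^2\qquad\text{for all }\theta\in\Theta .
\]

\item \textbf{Targets and margins.} For every $\lambda\in\Lambda$,
$\overline P_\lambda\nabla\ell(\theta^*_\lambda)=0$, and $f_{\theta^*_\lambda}$ has margin
constants $C_A$, $C_B$, $C_P$ under $P_{A+}$, $P_{B+}$, $P$.

\item \textbf{Parameter space.} $\Theta$ is compact with diameter $D_\Theta$, and
$\|\nabla\ell(\theta)-\nabla\ell(\theta')\|_\infty\le L_\nabla\|\theta-\theta'\|$ for all
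$\theta,\theta'\in\Theta$.

\item \textbf{Grid.} The grid is deterministic, contains $0$, and has a point within
distance $\omega$ of each point of $\Lambda$.

\item \textbf{Geometry.} There are $\epsilon_0,\rho_\acc,m_\acc,H_\acc,\mu_\aug>0$ with the
following properties. The sets $\Lambda(s)$, $|s|\le\epsilon_0$, are closed and convex. On a
convex neighborhood $\mathcal U$ that contains all points within $\rho_\acc$ of
$\Lambda(\epsilon_0)$, the functions $F$ and $g$ are $C^2$ and
\[
\nabla^2F\succeq\mu_\aug I_4,\quad\|\nabla F\|\le G_\aug,\quad
\|\nabla g\|\le G_\acc,\quad\|\nabla^2g\|_{\rm op}\le H_\acc .
\]
Each $\lambda\in\Lambda$ with $|g(\lambda)|\le\epsilon_0$ admits a unit vector $v$ such that
$\nabla g(\lambda)^\top v\le-m_\acc$ and $\lambda+tv\in\Lambda$ for $0\le t\le\rho_\acc$.
Finally, $H_\aug$ is any fixed number with $H_\aug\ge\mu_\aug$.
\end{enumerate}
\end{assumption}

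The display in Condition~1 is the empirical curvature condition of MZZ, written using
$\widehat Q\nabla\ell(\widehat\theta)=0$. By the Cauchy--Schwarz inequality it gives
\begin{equation}\label{eq:curv}
\mu\|\widehat\theta-\theta\|\le\|\widehat Q\nabla\ell(\theta)\|
\qquad\text{for all }\theta\in\Theta ,
\end{equation}
and we use it only in this form. MZZ also require $\nabla^2F\preceq H_\aug I_4$. Here
$H_\aug$ is free, so every radius $\rho_\saf>R_\omega$ is covered.

\subsection{Assumption for Theorem~\ref{thm:conv}}

\begin{assumption}\label{ass:conv}
Condition~1 of Assumption~\ref{ass:search} holds for the full-balance sample,
$\widetilde P_\fb\nabla\ell(\theta^*_\bal)=0$, and $f_{\theta^*_\bal}$ has margin constants
$C_A^*$, $C_B^*$ under $P_{A+}$, $P_{B+}$.
\end{assumption}

\subsection{Assumption for Theorem~\ref{thm:fair}}

Let $q_c$ be the density of $X$ in cell $c$ with respect to a common measure. Write
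$\Psi:=\log\{\eta_P/(1-\eta_P)\}$, $\omega_B(x):=P(S=B\mid X=x,Y=1)$, and
\[
U_w:=\log\frac{(1-w)q_{A+}+wq_{B+}}{(1-w)q_{A-}+wq_{B-}},\quad
L_{\rm g}:=\log\frac{\alpha_1}{1-\alpha_1},\quad
L_\fb:=\log\mathrm{OR}+L_{\rm g}-\log\rho_A .
\]
In the notation of MZZ, $U_w=\Psi_{Q_w}-\log\rho_A$. Let $\mathcal N:=\{-L_\fb\le\Psi<0\}$,
$\widetilde\eta:=\eta_{\widetilde P_\fb}$ and $\widetilde h:=h^\eta_{\widetilde P_\fb}$.

\begin{assumption}\label{ass:fair}
The following hold for constants $\kappa,c',c_\Psi,C_\fb>0$, with pointwise conditions
understood almost everywhere.
\begin{enumerate}
\item \textbf{Ordering.} $\rho_B<\rho_A\le1$, $\alpha_1>1/2$, $q_{A\pm}+q_{B\pm}>0$, and
$P_{A+}\widetilde h\ge P_{B+}\widetilde h$.
\item \textbf{Boundary.} For $w\in[1-\alpha_1,\frac12]$, we have $\partial_wU_w\ge c'$ on
$\mathcal N$ and $\partial_wU_w\ge0$ on $\{0\le\Psi<L_{\rm g}\}$. Also
$\omega_B\ge\bar\omega_B+\kappa$ on $\mathcal N$.
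\item \textbf{Mass and margin.} $P(\Psi\in J\mid Y=1)\ge c_\Psi|J|$ for Borel sets
$J\subseteq[-h_\fb,0)$, and $\widetilde\eta$ has margin constant $C_\fb$ under each $P_c$.
\end{enumerate}
\end{assumption}

\section{Proofs}\label{app:proofs}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and 1$'$]
Given the cells and the partition, all counts are fixed, and the real observations are
independent with their cell laws. The two lemmas below are proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}[Pooled concentration]\label{lem:conc}
Let $Z_1,\dots,Z_N$ consist of independent real observations followed by zero or more
synthetic observations, drawn from generators fitted on the real ones. Let $Q_i$ be the real
or fitted cell law from which $Z_i$ is drawn, let $Q:=N^{-1}\sum_iQ_i$, and let $\widehat Q$
be the empirical measure. If a fixed function $\psi$ takes values in a fixed interval of
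length $b$, almost surely under each $Q_i$, then
\[
\Pr\bigl(|\widehat Q\psi-Q\psi|>bt\bigr)\le2e^{-2Nt^2}\qquad(t>0).
\]
\end{lemma}

\paragraph{Step 1: cross-validation is accurate.}
Fix a fold $k$ and $\lambda\in\Lambda_\omega$, and put $n:=n_{\rm cell,tr}$ and
$\delta':=\delta/(KN_\omega)$. The augmented training sample has size at least $n$, and its
mixture is $Q=\sum_c(u_cP_c+w_cP^{(-k)}_{\syn,c})$. Changing first the generators and then
the weights shows that $\TV(Q,\overline P_\lambda)\le\esCV$.

A maximal $(D_\Theta/n)$-separated subset of $\Theta$ is a $(D_\Theta/n)$-net, and by
comparing volumes it has at most $(2n+1)^d\le(3n)^d$ points. Apply Lemma~\ref{lem:conc} to
each coordinate of $\nabla\ell$ at each of these points, with
$2nt^2=\log\{32d(3n)^d/\delta'\}$. Moving to the nearest net point changes a coordinate of
$(\widehat Q-Q)\nabla\ell$ by at most $2L_\nabla D_\Theta/n$. Hence
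$\sup_\theta\|(\widehat Q-Q)\nabla\ell(\theta)\|\le E_{\rm tr}$, except on an event of
probability at most $\delta'/16$. Now take $\theta=\theta^*_\lambda$ in \eqref{eq:curv}.
Since $\overline P_\lambda\nabla\ell(\theta^*_\lambda)=0$,
\[
\mu\|\widehat\theta-\theta^*_\lambda\|
\le\|(\widehat Q-Q)\nabla\ell(\theta^*_\lambda)\|
+\|(Q-\overline P_\lambda)\nabla\ell(\theta^*_\lambda)\|
\le E_{\rm tr}+\sqrt d\,B\,\esCV ,
\]
and therefore
\begin{equation}\label{eq:score}
\sup_x|f_{\widehat\theta}(x)-f_{\theta^*_\lambda}(x)|\le\ecv .
\end{equation}
The classifiers $h_{\widehat\theta}$ and $h^*_\lambda$ can then disagree only where
$|f_{\theta^*_\lambda}-\frac12|\le\ecv$. So their true positive rates in group $s$ differ by
at most $C_s\ecv$, and their errors under $P$ by at most $C_P\ecv$.

The validation portion is independent of $\widehat\theta$, and its mixture
$\sum_c\widehat p_c^{(k)}P_c$ is within $\epsilon_{\rm strat}$ of $P$ in total variation.
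Condition on $\widehat\theta$ and apply Lemma~\ref{lem:conc} to the two validation true
positive rates and to the validation error. Their deviations exceed the corresponding square
roots in $\epsilon_\fair$ and $\epsilon_\acc$ with probabilities at most $\delta'/8$,
$\delta'/8$ and $\delta'/4$. The four failure probabilities sum to less than $\delta'$.
Thus, with probability at least $1-\delta$, for all $(k,\lambda)$ the validation gap is
within $\epsilon_\fair$ of $F(\lambda)$ and the validation error is within $\epsilon_\acc/2$
of $\Err_P(h^*_\lambda)$. Averaging over folds and subtracting the error at $\lambda=0$ gives
\begin{equation}\label{eq:cv}
|\widehat F-F|\le\epsilon_\fair,\qquad|\widehat g-g|\le\epsilon_\acc
\qquad\text{on }\Lambda_\omega .
\end{equation}
The rest of the proof is deterministic and takes place on this event.

\paragraph{Step 2: short moves gain at most $\tau$.}
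Write $a:=\epsilon_\acc$. By \eqref{eq:cv}, $\widehat\lambda\in\Lambda(a)$.

\begin{lemma}[Inward step]\label{lem:in}
Assume \eqref{eq:conditions} and let $0\le s\le2a+D_\omega$. Every point of $\Lambda(a)$ is
within distance $2s/m_\acc$ of a point of $\Lambda(a-s)$.
\end{lemma}

Let $z\in\Lambda(a)$ satisfy $\|z-\widehat\lambda\|\le G_\aug/H_\aug$. Move $z$ into
$\Lambda(-a-D_\omega)$ by Lemma~\ref{lem:in}, and round to a nearest grid point $z'$. Then
$\|z'-z\|\le R_\omega$, so $z'\in\mathcal U$ and $\|z'-\widehat\lambda\|\le\rho_\saf$.
Rounding raises $g$ by at most $G_\acc\omega\le D_\omega$, so $g(z')\le-a$ and $z'$ is CV
feasible. By \eqref{eq:stop}, \eqref{eq:cv} and the gradient bound on $F$,
\begin{equation}\label{eq:local}
F(\widehat\lambda)\le F(z')+\xi_\fair+2\epsilon_\fair\le F(z)+\tau .
\end{equation}

\paragraph{Step 3: the move towards $\lambda^*$.}
Let $D:=\|\widehat\lambda-\lambda^*\|$, let $b:=\sqrt{2G_\aug a/(\mu_\aug m_\acc)}$ be the
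last term of \eqref{eq:main}, and let $E:=D-b$. We may assume $E>0$. The segment from
$\lambda^*$ to $\widehat\lambda$ lies in the convex set $\Lambda(a)$. Let $\phi(s)$,
$0\le s\le D$, be the value of $F$ at distance $s$ from $\lambda^*$ on this segment.

Lemma~\ref{lem:in} gives $y\in\Lambda(0)$ with $\|y-\widehat\lambda\|\le2a/m_\acc$. Since
$\lambda^*$ minimizes $F$ over the convex set $\Lambda(0)$, we have
$\nabla F(\lambda^*)^\top(y-\lambda^*)\ge0$, and so
\[
D\phi'(0)=\nabla F(\lambda^*)^\top(\widehat\lambda-\lambda^*)
\ge-\frac{2G_\aug a}{m_\acc}=-\mu_\aug b^2\ge-\mu_\aug bD .
\]
As $\phi''\ge\mu_\aug$, it follows that $\phi'(s)\ge\mu_\aug(s-b)$. In particular,
$\mu_\aug E\le\phi'(D)\le G_\aug$. The length $\gamma:=\mu_\aug E/H_\aug$ is therefore at
most $G_\aug/H_\aug$, and it is also at most $E$. Apply \eqref{eq:local} to the point of the
segment at distance $\gamma$ from $\widehat\lambda$:
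\[
\tau\ge\phi(D)-\phi(D-\gamma)\ge\int_{D-\gamma}^D\mu_\aug(s-b)\,ds
=\mu_\aug\gamma\Bigl(E-\frac\gamma2\Bigr)\ge\frac{\mu_\aug^2E^2}{2H_\aug}.
\]
This is \eqref{eq:main}. We used $E_{\rm tr}$ only as an upper bound, so it may be enlarged.

Finally, $\omega\le R_\omega\le\rho_\acc$ gives
$D_\omega\le(G_\acc+H_\acc\rho_\acc/2)\omega$. Hence $R_\omega$ is at most a constant times
$\epsilon_\acc+\omega$, and Theorem~\ref{thm:main} follows.
\end{proof}

\subsection{Proof of the Further Results}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Condition on the cells. The pooled sample has size $4n_{\max}\ge n_P$, and its mixture $Q$
satisfies
\[
\TV(Q,\widetilde P_\fb)\le\sum_c\Bigl(\frac14-\frac{n_c}{4n_{\max}}\Bigr)\epsilon_c
\le\esfb+\epsilon_{\rm mix}.
\]
Apply Lemma~\ref{lem:conc} to the $d$ coordinates of the fixed function
$\nabla\ell(\theta^*_\bal)$, which has mean zero under $\widetilde P_\fb$. By
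\eqref{eq:curv}, with probability at least $1-\delta$,
\[
\mu\|\widehat\theta-\theta^*_\bal\|
\le\|(\widehat Q-\widetilde P_\fb)\nabla\ell(\theta^*_\bal)\|
\le\sqrt d\,B\left(\sqrt{\frac{\log(2d/\delta)}{2n_P}}+\esfb+\epsilon_{\rm mix}\right).
\]
The two classifiers disagree only where
$|f_{\theta^*_\bal}-\frac12|\le L\|\widehat\theta-\theta^*_\bal\|$. The margin condition
under $P_{A+}$ and $P_{B+}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Since $p_{A+}=\rho_Ap_{A-}$ and $\mathrm{OR}\,p_{B+}=\rho_Ap_{B-}$,
\[
e^\Psi\{1+(\mathrm{OR}-1)\omega_B\}
=\frac{p_{A+}q_{A+}+\mathrm{OR}\,p_{B+}q_{B+}}{p_{A-}q_{A-}+p_{B-}q_{B-}}
=\rho_Ae^{U_{1-\alpha_1}}.
\]
The log-odds under $\widetilde P_\fb$ are $U_{1/2}$, so they equal $\Psi+\sigma$ with
\[
\sigma:=\log\{1+(\mathrm{OR}-1)\omega_B\}
+\int_{1-\alpha_1}^{1/2}\partial_wU_w\,dw-\log\rho_A .
\]
The numerator and denominator in $U_w$ have logarithmic derivatives in $[-1/(1-w),1/w]$.
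Hence the integral is at most $L_{\rm g}$ in absolute value, and
$-L_{\rm g}\le\sigma\le L_\fb$. Condition~2 gives $\sigma\ge0$ on $\{0\le\Psi<L_{\rm g}\}$
and $\sigma\ge h_\fb$ on $\mathcal N$. By Condition~3, $\mathcal N$ is not null, so
$h_\fb\le L_\fb$. Together these bounds give, almost everywhere,
\[
\mathbf 1\{-h_\fb\le\Psi<0\}\le\widetilde h-h^\eta_P\le\mathbf 1_{\mathcal N}.
\]
On the feature space, $P_{B+}-P_{A+}$ has density
$(\omega_B-\bar\omega_B)/(\bar\omega_A\bar\omega_B)$ with respect to $P(\cdot\mid Y=1)$.
Using $P_{A+}\widetilde h\ge P_{B+}\widetilde h$ and Conditions~2 and~3, we obtain
\[
\EO(h^\eta_P)-\EO(\widetilde h)\ge(P_{B+}-P_{A+})(\widetilde h-h^\eta_P)
\ge\frac{\kappa c_\Psi h_\fb}{\bar\omega_A\bar\omega_B}.
\]
Let $\bar h:=h^\eta_{\overline P_\fb}$ and $\mathcal D:=\{\bar h\ne\widetilde h\}$. Since
$\bar h$ minimizes the error under $\overline P_\fb$ and
$\TV(\overline P_\fb,\widetilde P_\fb)\le\esfb$,
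\[
\widetilde P_\fb\bigl(|2\widetilde\eta-1|\mathbf 1_{\mathcal D}\bigr)
=\Err_{\widetilde P_\fb}(\bar h)-\Err_{\widetilde P_\fb}(\widetilde h)\le2\esfb .
\]
Splitting $\mathcal D$ according to whether $|\widetilde\eta-\frac12|\le t$ gives
$\widetilde P_\fb(\mathcal D)\le\inf_{t>0}(C_\fb t+\esfb/t)=2\sqrt{C_\fb\esfb}$. The proof
ends with
$|\EO(\bar h)-\EO(\widetilde h)|\le(P_{A+}+P_{B+})(\mathcal D)
\le4\widetilde P_\fb(\mathcal D)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonet}]
Only \eqref{eq:score} needs a new proof. We use a majority argument familiar from
median-type estimators \citep{hsu}. In the notation of Step~1, let
$\widetilde Q:=\sum_c(u_c+w_c)P_c$ and $\zeta:=\sum_cw_c\epsilon_c^{(-k)}$. Then
$\TV(Q,\widetilde Q)\le\zeta$ and $\TV(\widetilde Q,\overline P_\lambda)\le\esCV-\zeta$.
So $\theta^*_\lambda$ always lies in the deterministic set
\[
T:=\{\theta\in\Theta:\|\widetilde Q\nabla\ell(\theta)\|_\infty\le B(\esCV-\zeta)\}.
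\]
For each fixed $\theta\in T$, Lemma~\ref{lem:conc} and \eqref{eq:curv} give
$\|\widehat\theta-\theta\|\le\ecv/(3L)$ with probability at least $1-\delta'/4>1/2$. Any two
such events intersect, so $T$ has diameter at most $2\ecv/(3L)$. The event for a single
$\theta\in T$ now implies $\|\widehat\theta-\theta^*_\lambda\|\le\ecv/L$, and hence
\eqref{eq:score}. The failure probabilities in Step~1 still sum to less than $\delta'$.
\end{proof}

\subsection{Proof of Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $\mathcal G_i$ be generated by $Z_1,\dots,Z_{i-1}$ and, when $Z_i$ is synthetic, by the
fitting randomness. These $\sigma$-fields increase, and $Z_i$ has law $Q_i$ given
$\mathcal G_i$. Thus $W_i:=\psi(Z_i)-Q_i\psi$ are martingale differences. Hoeffding's lemma
\citep{hoeffding} states that a centered variable $W$ with values in an interval of length
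$b$ satisfies $\mathbb Ee^{sW}\le e^{s^2b^2/8}$ for all real $s$. Applying it conditionally
for $i=N,\dots,1$ gives $\mathbb E\exp(s\sum_iW_i)\le e^{Ns^2b^2/8}$. Markov's inequality
with $s=\pm4t/b$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:in}]
Let $\lambda\in\Lambda(a)\setminus\Lambda(a-s)$ and $t:=2s/m_\acc$. The first three
conditions in \eqref{eq:conditions} give $|g(\lambda)|\le\epsilon_0$, $t\le m_\acc/H_\acc$
and $t\le\rho_\acc$. For the direction $v$ of Condition~5 in Assumption~\ref{ass:search}, we
therefore have $\lambda+tv\in\Lambda$ and, by Taylor's theorem,
\[
g(\lambda+tv)\le a-m_\acc t+\tfrac12H_\acc t^2\le a-\tfrac12m_\acc t=a-s. \qedhere
\]
\end{proof}

\end{document}
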